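# One proof for the Hochbruck–Lubich error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bounds of Hochbruck and Lubich for BiCG, QMR, FOM, and GMRES are proved, under the original nonsingularity and look-ahead assumptions, by one short calculation common to all four methods. The bounds become equalities when the operator norm in them is taken over the next Krylov space.

**Key words.** Krylov subspace methods, Arnoldi process, Lanczos process, left inverse, error bounds

**AMS subject classification.** 65F10

## 1. Introduction

This note concerns Krylov approximations $x_m$ to the solution of

$$Ax=b,$$

where $A\in\mathbf C^{N\times N}$ is nonsingular and $\|b\|=1$. Norms are Euclidean, arithmetic is exact, and the starting vector is zero.

Hochbruck and Lubich [5, Theorems 1 and 2] bounded the errors of BiCG, FOM, QMR, and GMRES by an operator norm times the norm of the smallest Krylov residual. Their two proofs, one for Galerkin methods and one for minimization methods, are the simplest earlier ones known to us. Behind them is the principle of the lemmas of Lebesgue and Céa, that a linear scheme which is exact on a subspace is quasi-optimal; see [2] and, for a version with left inverses, [1, Theorem 2.2]. Joint treatments of the two families through the Hessenberg matrix can be found in [3, 4, 6].

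We replace the two proofs by one. It uses the Krylov recurrence at the single index $m$ and the fact that each method applies a left inverse of the Hessenberg matrix to $e_1$. The projected matrix relations on which the original proofs rest are not needed. Those proofs are short already, and the gain is one of economy, not a new principle: the identity (3.3) at which we arrive is that of [5]. Our calculation also gives an equality form of the bounds, and it removes the QR factorization from the residual comparisons of [5].

## 2. The methods

Let $K_m=\operatorname{span}(b,Ab,\dots,A^{m-1}b)$. The Arnoldi and look-ahead Lanczos processes produce bases $V_m=[v_1,\dots,v_m]$ of these spaces, with $v_1=b$, and an $(m+1)\times m$ Hessenberg matrix $\widetilde H_m$ satisfying $AV_m=V_{m+1}\widetilde H_m$. Thus

$$b-AV_my=V_{m+1}(e_1-\widetilde H_my)\qquad\text{for all }y\in\mathbf C^m. \tag{2.1}$$

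Since $AV_m$ has full column rank, so has $\widetilde H_m$. We write $H_m$ for its first $m$ rows and $\widetilde H_m^+=(\widetilde H_m^*\widetilde H_m)^{-1}\widetilde H_m^*$.

The *Lanczos process* also produces $W_j=[w_1,\dots,w_j]$, and the matrices

$$D_j=W_j^*V_j$$

are block diagonal. In particular, $W_m^*v_{m+1}=0$ if the index $m$ terminates a block. For the *Arnoldi process* we put $W_j=V_j$, so that $D_j=I_j$ and every index terminates a block.

The iterate is $x_m=V_my_m$, with residual $r_m=b-Ax_m$, where $y_m$ is chosen as follows.

| | Coefficient vector | Arnoldi | Lanczos |
|---|---|---|---|
| Galerkin | $y_m=H_m^{-1}e_1$ | FOM | BiCG |
| Minimization | $y_m=\widetilde H_m^+e_1$ | GMRES | QMR |

As in [5, (2.5)], the Galerkin iterate is defined when $m$ terminates a block and $H_m$ is nonsingular.

If $K_m$ is invariant under $A$, then the last row of $\widetilde H_m$ vanishes, $H_m$ is nonsingular, and both choices give $x_m=A^{-1}b$. There is then no error to bound, so we assume that $V_{m+1}$ is a basis of $K_{m+1}$.

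## 3. Error bounds

Parts (a) and (b) below are Theorems 1 and 2 of [5]. Polynomials $p$ have degree at most $m$ throughout.

**Theorem 1.** *Let $A$ be nonsingular, and consider either of the following cases.*

*(a) BiCG and FOM: $m$ terminates a block, $H_m$ and $D_m$ are nonsingular, and*
$$M=H_m^{-1}D_m^{-1}W_m^*.$$

*(b) QMR and GMRES: $D_{m+k}$ is nonsingular for some $k\ge1$, and*
$$M=[\widetilde H_m^+,\,0]\,D_{m+k}^{-1}W_{m+k}^*.$$

*Then $P_m=I_N-V_{m+1}\widetilde H_mM$ is a projection, orthogonal for GMRES with $k=1$, and*

$$\|A^{-1}b-x_m\|\le\|A^{-1}P_m\|\,\min_{p(0)=1}\|p(A)b\|. \tag{3.1}$$

*Proof.* Put $L=MV_{m+1}$. Since $D_j^{-1}W_j^*V_j=I_j$ for $j=m$ in case (a) and $j=m+k$ in case (b), and $W_m^*v_{m+1}=0$ in case (a), we have $L=[H_m^{-1},\,0]$ and $L=\widetilde H_m^+$, respectively. Either way,

$$Le_1=y_m,\qquad L\widetilde H_m=I_m. \tag{3.2}$$

If $p(0)=1$, then $p(A)b$ is a vector of the form (2.1). By (3.2), $M$ maps it to $y_m-y$. Hence

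$$P_m\,p(A)b=V_{m+1}(e_1-\widetilde H_my)-V_{m+1}\widetilde H_m(y_m-y)=r_m. \tag{3.3}$$

Multiplying by $A^{-1}$ and taking norms gives (3.1).

Finally, $L\widetilde H_m=I_m$ makes $V_{m+1}\widetilde H_mM$ idempotent. For GMRES with $k=1$ this matrix is $V_{m+1}\widetilde H_m\widetilde H_m^+V_{m+1}^*$, which is Hermitian. ∎

*Remark.* In [5] the two identities $P_mAV_m=0$ and $r_m=P_mb$ are established for each family and then combined. For Galerkin methods the first is derived from $W_m^*AV_m=D_mH_m$. For minimization methods it is derived from $W_{m+k}^*AV_{m+k-1}=D_{m+k}\widetilde H_{m+k-1}$ and the position of $\widetilde H_m$ inside $\widetilde H_{m+k-1}$. The single evaluation (3.3) takes the place of these steps. It uses neither the zero pattern of $\widetilde H_m$ nor any Hessenberg matrix of another index.

Since $P_m$ was evaluated only on $K_{m+1}$, we can say exactly what is lost in (3.1).

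**Corollary 2.** *Under the assumptions of Theorem 1,*

$$\|A^{-1}b-x_m\|=\big\|A^{-1}P_m|_{K_{m+1}}\big\|\,\min_{p(0)=1}\|p(A)b\|,$$

*where the operator norm is that of the restriction to $K_{m+1}$.*

*Proof.* The polynomials with $p(0)=1$ span all polynomials of degree at most $m$. Hence (3.3) extends by linearity to

$$A^{-1}P_m\,p(A)b=p(0)\,(A^{-1}b-x_m)\qquad\text{for all }p.$$

The vectors $p(A)b$ make up $K_{m+1}$. Those with $p(0)=0$ are mapped to zero, and the others can be scaled to $p(0)=1$. The norm of the restriction is therefore $\|A^{-1}b-x_m\|$ divided by the minimum, which is positive because $b,\dots,A^mb$ are linearly independent. ∎

## 4. Comparison of residuals

The calculation in (3.3) is valid for every $y$, and it can be written as

$$r_m=V_{m+1}(I_{m+1}-\widetilde H_mL)\,s, \tag{4.1}$$

where $V_{m+1}s$ is the residual of an arbitrary approximation from $K_m$. The matrix in parentheses has rank one, and writing it out gives Propositions 3 and 4 of [5]. Their proofs in [5] reach the corresponding rank-one matrices through a QR factorization of the Lanczos basis, which (4.1) makes unnecessary.

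In this section $v_j$ and $w_j$ are Lanczos vectors of unit norm, and $s_m^{\rm QMR}=e_1-\widetilde H_m\widetilde H_m^+e_1$.

**Proposition 3.** *In case (a) of Theorem 1, let $m\ge2$, and let $g_m^*H_m=h_{m+1,m}e_m^T$ be the last row of $\widetilde H_m$. Then*

$$r_m^{\rm BiCG}=-v_{m+1}\,g_m^*D_m^{-1}W_m^*\,r_{m-1}^{\rm GMRES},\qquad \|r_m^{\rm BiCG}\|=\|g_m\|\,\|s_{m-1}^{\rm QMR}\|.$$

*Proof.* Here $I_{m+1}-\widetilde H_mL=e_{m+1}[-g_m^*,\,1]$. The residual of an approximation from $K_{m-1}$ has the form $V_mt$, so (4.1) yields $r_m^{\rm BiCG}=-v_{m+1}g_m^*t$. The choice $t=D_m^{-1}W_m^*r_{m-1}^{\rm GMRES}$ gives the first formula.

For the second, take $t=s_{m-1}^{\rm QMR}$ and argue as in [5]. The matrix $\widetilde H_{m-1}$ consists of the first $m-1$ columns of $H_m$, so $\widetilde H_{m-1}^*g_m=0$. The normal equations give $\widetilde H_{m-1}^*t=0$. This null space is one-dimensional, whence $|g_m^*t|=\|g_m\|\,\|t\|$. ∎

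**Proposition 4.** *If $D_{m+1}$ is nonsingular and $u$ is a unit vector with $\widetilde H_m^*u=0$, then*

$$\|r_m^{\rm QMR}\|\le(m+1)\,\|(D_{m+1}^*)^{-1}u\|\,\|r_m^{\rm GMRES}\|.$$

*Proof.* Here $I_{m+1}-\widetilde H_mL=uu^*$. With $s=D_{m+1}^{-1}W_{m+1}^*r_m^{\rm GMRES}$, formula (4.1) reads

$$r_m^{\rm QMR}=V_{m+1}u\;u^*D_{m+1}^{-1}\,W_{m+1}^*\,r_m^{\rm GMRES}.$$

Both $V_{m+1}$ and $W_{m+1}$ have norm at most $\sqrt{m+1}$. ∎
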